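# A Lyapunov Approach to Safe Reinforcement Learning Without a Closeness Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lyapunov method replaces the cumulative constraint of a constrained Markov decision process (CMDP) by one linear constraint per state. The main theorem of Chow, Nachum, Duenez-Guzman and Ghavamzadeh (2018) states that an optimal policy survives this replacement if the baseline policy is uniformly close to it. We remove the closeness assumption by allowing the Lyapunov function to be rebuilt in rounds, as their algorithms do, and we determine how many rounds are needed. With one constraint and horizon $T\ge2$, every feasible baseline can reach an exactly optimal policy in $2T-3$ rounds, and this number is best possible. With two constraints, no finite number of rounds need suffice. For any number of constraints, $O(\kappa\sqrt{T/\varepsilon})$ cost-improving rounds give relative accuracy $\varepsilon\ge1/T$, and $O(\kappa T\log(e/(\varepsilon T)))$ rounds give accuracy $\varepsilon<1/T$, where $1/\kappa$ is the normalized slack of the baseline. Both bounds are tight up to a constant factor when $\kappa\ge C(1+\varepsilon T)^{3/2}$.

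## 1 Introduction

A reinforcement learning (RL) agent that controls a physical system has to be safe while it is still improving. CMDPs express this requirement as a bound on an expected cumulative cost [2]. With a known model they can be solved by linear programming (LP). Dual and primal-dual methods also have global convergence guarantees [7, 9, 12]. Among primal methods, CPO [1] uses trust regions, CRPO [16] alternates between the objective and the constraints, and log-barrier methods [14] keep their iterates feasible. All of these control the constraint for one policy at a time.

The Lyapunov method of Chow et al. [5] certifies more. A Lyapunov function specifies a set of action distributions at each state, and *every* combination of choices from these sets is safe. The agent can run unconstrained dynamic programming (DP) inside the sets, or change policy in the middle of an episode. The method has been extended to continuous actions [6] and to barrier updates with several constraints [15].

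The question is whether this stronger certificate costs optimality. Theorems 1 and 2 of [5] show that it does not, provided that at every state the baseline is within total variation distance $\delta/(2T^2D_{\max})$ of an optimal policy and a second smallness condition holds. Here $\delta$ is the slack of the baseline and $D_{\max}$ bounds the immediate constraint cost. The later works [6, 15] build on this result, and we know of no stronger optimality theorem for the method. As Section 3 shows, its hypothesis holds only if the baseline is already optimal or the constraint does not affect the optimal value. The algorithms of [5] *bootstrap* the Lyapunov function, rebuilding it around each new policy, but they have no optimality guarantee.

We make three contributions. First, we characterize when one Lyapunov function suffices, and we replace the hypothesis of [5] by a weaker, averaged one (Theorem 1). Second, for the model of [5] we drop the hypothesis altogether: $2T-3$ rounds of bootstrapping always suffice and are sometimes necessary (Theorem 2). Third, for several constraints we give matching upper and lower bounds on the number of rounds, with monotonic improvement in the upper bound (Theorem 3).

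Like the theorem of [5], these results concern what Lyapunov functions can certify, and the upper bounds are constructed from a target policy. The lower bounds hold for every rule that selects Lyapunov functions and policies. Proposition 1 gives a slower rule that needs no target. Counting rounds in which every partial update must be safe has an analogue in the scheduling of network updates [13].

## 2 Preliminaries

We use the model of [5]. There is a finite set $\mathcal X'$ of transient states, a terminal state, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, a transition kernel $P$ and an initial state $x_0$. The objective cost is $c(x,a)\ge0$ and the constraint cost is $d(x)\in[0,D_{\max}]$. Every policy terminates within $T$ steps.

The graph of possible transitions on $\mathcal X'$ is therefore acyclic. The *height* of $x$ is the number of transient states on a longest path starting at $x$. We delete the states that cannot be reached from $x_0$, so $x_0$ is the only state of maximal height.

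Policies are stationary and randomized, and all value functions vanish at the terminal state. Let $\mathcal C_\pi(x)$ and $\mathcal D_\pi(x)$ be the expected cumulative objective and constraint costs.

> **Problem $\mathcal{OPT}$:** Minimize $\mathcal C_\pi(x_0)$ subject to $\mathcal D_\pi(x_0)\le d_0$. An optimal policy is denoted by $\pi^*$.

We are given a feasible baseline $\pi_B$, with slack $\delta=d_0-\mathcal D_{\pi_B}(x_0)\ge0$. Put $M=\max_{x,\pi}\mathcal D_\pi(x)\le TD_{\max}$ and
$$P_\pi V(x)=\sum_{a,x'}\pi(a|x)P(x'|x,a)V(x'),\qquad T_{\pi,d}[V]=d+P_\pi V.$$
The operator $T_{\pi,c}$ is defined likewise.

Let $\rho_\pi(x,a)$ be the expected number of visits to $(x,a)$ from $x_0$, and let $\rho_\pi(x)=\sum_a\rho_\pi(x,a)$. Then $\sum_x\rho_\pi(x)\le T$, and for every $V$,
$$\sum_x\rho_\pi(x)\,(V-P_\pi V)(x)=V(x_0).\tag{1}$$
A convex combination $\rho$ of occupation measures is the occupation measure of the policy $\rho(x,a)/\rho(x)$, defined arbitrarily where $\rho(x)=0$ [2].

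A *Lyapunov function* for $\pi$ is a function $L\ge0$ with $T_{\pi,d}[L]\le L$ and $L(x_0)\le d_0$. It induces the set of policies
$$\mathcal F_L=\{\sigma:T_{\sigma,d}[L]\le L\}.$$
This set is a product of convex sets $\mathcal F_L(x)$, one per state. Every $\sigma\in\mathcal F_L$ has $\mathcal D_\sigma\le L$ and is feasible. By induction on the height, the *safe Bellman equation*
$$V(x)=\min_{\sigma(\cdot|x)\in\mathcal F_L(x)}T_{\sigma,c}[V](x)\tag{2}$$
yields a cheapest policy in $\mathcal F_L$. In particular, it solves $\mathcal{OPT}$ whenever $\pi^*\in\mathcal F_L$.

A *round* chooses a Lyapunov function $L$ for the current policy $\pi$ and moves to some $\pi'\in\mathcal F_L$. We write $\pi\sim\pi'$ if this is possible. The relation is symmetric. A *Lyapunov sequence* of $K$ rounds is a chain
$$\pi_B=\pi_0\sim\pi_1\sim\dots\sim\pi_K.$$
Safe policy iteration (SPI) and safe value iteration [5] both produce such chains.

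With $m$ constraints $\mathcal D^i_\pi(x_0)\le d^i_0$, a round uses one Lyapunov function per constraint and intersects the induced sets, as in [15]. We then write $\delta_i$ and $M_i$.

## 3 A Single Lyapunov Function for Solving CMDPs

We begin with one round. Given policies $\pi,\pi'$, define $L_{\pi,\pi'}$ by induction on the height as the solution of
$$L=\max\{T_{\pi,d}[L],\,T_{\pi',d}[L]\}.\tag{3}$$
The *box* of $\pi$ and $\pi'$ is the set of policies $\sigma$ such that, at each $x$, $\sigma(\cdot|x)$ lies on the segment from $\pi(\cdot|x)$ to $\pi'(\cdot|x)$. The following lemma is a standard worst-case policy evaluation argument, given in Appendix A.1.

**Lemma 1.** *We have $L_{\pi,\pi'}=\max_\sigma\mathcal D_\sigma$, where $\sigma$ ranges over the box. The following are equivalent: (i) $\pi\sim\pi'$; (ii) $L_{\pi,\pi'}(x_0)\le d_0$; (iii) every policy in the box is feasible.*

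To turn this criterion into a distance condition, let
$$D_{TV}(x)=\tfrac12\sum_a|\pi(a|x)-\pi'(a|x)|,\qquad h^2(x)=\sum_a\Big(\sqrt{\pi(a|x)}-\sqrt{\pi'(a|x)}\Big)^2,$$
$$\Gamma(\pi,\pi')=\min\Big\{\sum_x\rho_\pi(x)D_{TV}(x),\ \ 3\Big(\sum_x\rho_\pi(x)h^2(x)\Big)^{1/2}\Big\}.$$

**Theorem 1.** *For all policies $\pi,\pi'$,*
$$L_{\pi,\pi'}(x_0)\le\mathcal D_\pi(x_0)+M\,\Gamma(\pi,\pi').$$
*Hence, if $M\,\Gamma(\pi_B,\pi^*)\le\delta$, then $L_{\pi_B,\pi^*}$ is a Lyapunov function for $\pi_B$ whose induced set contains $\pi^*$, and (2) solves $\mathcal{OPT}$.*

The proof is in Appendix A.2 and uses the total-variance technique familiar from [3]. Given Lemma 1, the Hellinger term can also be obtained, up to a constant, from the subadditivity of squared Hellinger distance [8, 10].

Assumption 1 of [5] implies $\max_xD_{TV}(x)\le\delta/(2T^2D_{\max})$ for the pair $\pi_B,\pi^*$, and hence $M\,\Gamma(\pi_B,\pi^*)\le\delta/2$. Theorem 1 therefore applies whenever that assumption holds. It averages over states instead of maximizing, and it needs no second smallness condition.

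The same computation shows how restrictive that assumption is. If $\delta=0$, it forces $\pi_B=\pi^*$. If $\delta>0$, it gives $\mathcal D_{\pi^*}(x_0)\le d_0-\delta/2$. Then $\pi^*$ is optimal even without the constraint, since otherwise we could mix in a little of a cheaper occupation measure.

When the constraint binds, closeness alone is not enough. Let $x_0$ lead to $x_1$ or $x_2$ with equal probability. At $x_i$, a safe action terminates at objective cost $i$. A free risky action, taken with probability $p_i$, incurs one unit of constraint cost before terminating. For $d_0=1/2$, the optimum is $(p_1,p_2)=(0,1)$. The baseline $(\eta,1-2\eta)$ is strictly feasible and, for small $\eta>0$, arbitrarily close to the optimum. Yet their box contains the infeasible policy $(\eta,1)$. Moreover, the greedy step of SPI never lowers $p_1$, whichever Lyapunov functions it uses.

## 4 Optimality Using Bootstrapped Lyapunov Functions

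The example suggests releasing constraint budget before spending it elsewhere. Let $\underline\pi$ minimize $\mathcal D_\pi(x)$ at all states simultaneously. For a policy $\pi$, let $\pi^{[j]}$ agree with $\underline\pi$ at heights $2,\dots,j$ and with $\pi$ elsewhere, so that $\pi^{[1]}=\pi$.

> **Algorithm 1 (Retreat and Advance)**
>
> **Input:** a feasible baseline $\pi_B$, a feasible target $\pi$, and the height $H\ge2$ of $x_0$.
>
> **Step 0:** For $j=1,\dots,H-2$, move from $\pi_B^{[j]}$ to $\pi_B^{[j+1]}$ using $L=\mathcal D_{\pi_B^{[j]}}$.
>
> **Step 1:** Move to $\pi^{[H-1]}$ using $L=\max\{\mathcal D_{\pi_B^{[H-1]}},\mathcal D_{\pi^{[H-1]}}\}$.
>
> **Step 2:** For $j=H-2,\dots,1$, move from $\pi^{[j+1]}$ to $\pi^{[j]}$ using $L=\mathcal D_{\pi^{[j]}}$.

The next theorem is our main result for the model of [5]. It requires neither closeness nor positive slack.

**Theorem 2.** *Let there be one constraint and let $T\ge2$.*

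*(a) From every feasible baseline, a Lyapunov sequence of at most $2T-3$ rounds ends at $\pi^*$. For its last Lyapunov function, (2) solves $\mathcal{OPT}$.*

*(b) There are a two-action CMDP with horizon $T$ and a strictly feasible baseline such that every Lyapunov sequence ending at an optimal policy has at least $2T-3$ rounds.*

The proof is in Appendix B.1. The bound does not depend on the numbers of states and actions or on the numerical data. The slack in our example for (b) is exponentially small in $T$.

### 4.1 Monotonic Improvement and Several Constraints

Algorithm 1 may raise the objective temporarily. It also relies on a safest policy, which need not exist when there are several constraints. We now address both points.

Assume that $\delta_i>0$ for all $i$, and let $\kappa\ge\max\{1,\max_iM_i/\delta_i\}$. Call a feasible policy $\pi$ *$\varepsilon$-optimal* if
$$\mathcal C_\pi(x_0)-\mathcal C_{\pi^*}(x_0)\le\varepsilon\big(\mathcal C_{\pi_B}(x_0)-\mathcal C_{\pi^*}(x_0)\big).$$
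For $0<\varepsilon<1$, define
$$\varphi(T,\varepsilon)=\begin{cases}\sqrt{T/\varepsilon},&\varepsilon\ge1/T,\\[2pt] T\big(1+\log\frac1{\varepsilon T}\big),&\varepsilon<1/T.\end{cases}$$

> **Algorithm 2 (Safe Interpolation)**
>
> **Input:** $\pi_0=\pi_B$, the target $\pi^*$, and $\kappa$. Repeat for $k=1,2,\dots$:
>
> **Step 0:** If $k\le\lceil6\kappa T\rceil$, set $s_k=\big(1+\frac{k^2}{36\kappa^2T}\big)^{-1}$. Otherwise set $s_k=\big(1-\frac1{2\kappa T}\big)s_{k-1}$.
>
> **Step 1:** Let $\pi_k$ have occupation measure $s_k\rho_{\pi_B}+(1-s_k)\rho_{\pi^*}$. For each constraint, use the Lyapunov function $L_{\pi_{k-1},\pi_k}$.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that the following hold.*

*(a) For any number of constraints, Algorithm 2 produces a Lyapunov sequence along which $\mathcal C_{\pi_k}(x_0)$ is nonincreasing. It reaches an $\varepsilon$-optimal policy within $8\kappa\,\varphi(T,\varepsilon)$ rounds.*

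*(b) Let $T\ge3$, $0<\varepsilon\le1/7$ and $\kappa\ge C_0(1+\varepsilon T)^{3/2}$. There are a two-action CMDP with horizon at most $T$ and a baseline with $\max_iM_i/\delta_i\le\kappa$ such that every Lyapunov sequence, monotone or not, needs at least $c_0\kappa\,\varphi(T,\varepsilon)$ rounds to reach an $\varepsilon$-optimal policy.*

*(c) If also $\varepsilon\le1/(1500T)$, the CMDP in (b) has only two constraints, and no finite Lyapunov sequence reaches an optimal policy.*

The proof is in Appendices B.2 and B.3. With two or more constraints, the worst-case gap thus decays first like $\kappa^2T/k^2$ and then geometrically, within the parameter range of (b). Part (c) shows that the finite termination in Theorem 2 is special to one constraint.

### 4.2 Bootstrapping Without a Target Policy

Theorem 1 also certifies updates that use only the action-value functions $Q^c_\pi$ and $Q^d_\pi$ of the current policy. The update below is that of CRPO [16] with a tightened threshold, and its convergence argument is the usual one. What we add is that every step is a Lyapunov round.

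Take one constraint with $\delta>0$. Let $M_c=\max_{x,\pi}\mathcal C_\pi(x)$, and assume $M,M_c>0$. For $0<\varepsilon<1$, put $\beta=\varepsilon/(2\kappa)$. Let $\pi_1$ be the state-wise mixture of $\pi_B$ and the uniform policy, with weight $1/(\kappa T)$ on the latter. For $k\ge1$, set
$$\pi_{k+1}(a|x)\propto\pi_k(a|x)\,e^{-\beta q_k(x,a)/T},\qquad q_k=\begin{cases}Q^c_{\pi_k}/M_c,&\mathcal D_{\pi_k}(x_0)\le d_0-\beta M,\\ Q^d_{\pi_k}/M,&\text{otherwise.}\end{cases}$$

**Proposition 1.** *These policies form a Lyapunov sequence. Some $k\le\lceil5\kappa^2T^2\varepsilon^{-2}\log(\kappa T|\mathcal A|)\rceil$ satisfies $\mathcal C_{\pi_k}(x_0)\le\mathcal C_{\pi^*}(x_0)+2\varepsilon M_c$.*

The proof is in Appendix B.4.

## 5 Conclusion

With bootstrapping, the Lyapunov method needs no closeness assumption. For one constraint it loses no optimality, and the worst-case number of rounds is exactly $2T-3$. For several constraints it approaches the optimum in $O(\kappa\,\varphi(T,\varepsilon))$ rounds, which is tight in the range of Theorem 3(b). We have not determined the optimal count for smaller $\kappa$, or for monotone sequences with one constraint. It also remains open whether a rule using only policy evaluations can attain the optimal counts.

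## A Proofs of the Results in Section 3

### A.1 Proof of Lemma 1

Write $L=L_{\pi,\pi'}$. Every $\sigma$ in the box satisfies $T_{\sigma,d}[L]\le L$, so $\mathcal D_\sigma\le L$. Equality holds for the policy that selects a maximizer in (3) at each state. This proves the formula and the equivalence of (ii) and (iii).

If (ii) holds, then $L$ certifies (i). Conversely, any $L'$ certifying (i) satisfies $L'\ge\max\{T_{\pi,d}[L'],T_{\pi',d}[L']\}$. Induction on the height gives $L\le L'$, so $L(x_0)\le d_0$. ∎

### A.2 Proof of Theorem 1

Write $L=L_{\pi,\pi'}$, $\rho=\rho_\pi$ and $q(x,a)=\sum_{x'}P(x'|x,a)L(x')$. By Lemma 1, $L$ and $q$ take values in $[0,M]$. Equation (3) reads $L=d+\psi+P_\pi L$, with the auxiliary cost
$$\psi(x)=\Big(\sum_a\big(\pi'(a|x)-\pi(a|x)\big)q(x,a)\Big)_+.$$
By (1),
$$L(x_0)-\mathcal D_\pi(x_0)=\sum_x\rho(x)\psi(x).\tag{4}$$
Since $\psi\le MD_{TV}$, the first bound follows.

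For the second bound, let $\bar q(x)$ and $v(x)$ be the mean and variance of $q(x,\cdot)$ under $\pi(\cdot|x)$. We may replace $q$ by $q-\bar q$ in the definition of $\psi$. The identity
$$\pi'-\pi=2\sqrt\pi\,(\sqrt{\pi'}-\sqrt\pi)+(\sqrt{\pi'}-\sqrt\pi)^2$$
and the Cauchy–Schwarz inequality give $\psi\le2h\sqrt v+Mh^2$.

By Jensen's inequality, $v\le P_\pi(L^2)-(P_\pi L)^2$. Apply (1) first to $L^2$ and then to $L$, using $0\le P_\pi L\le L\le M$:
$$\sum_x\rho v\le\sum_x\rho\big(L^2-(P_\pi L)^2\big)-L(x_0)^2\le2ML(x_0)-L(x_0)^2\le M^2.$$
Put $G=\sum_x\rho h^2$. By Cauchy–Schwarz, (4) is at most $M(2\sqrt G+G)$. This is at most $3M\sqrt G$ when $G\le1$. When $G>1$, the same bound holds because (4) is at most $M$. The last assertion of the theorem follows from Lemma 1 and (2). ∎

## B Proofs of the Results in Section 4

### B.1 Proof of Theorem 2

**Part (a).** If $H=1$, all policies have the same constraint value and one round suffices. For $H\ge2$, we verify the steps of Algorithm 1.

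Let $\pi$ be any feasible policy. At height 1, the constraint value is $d(x)$ regardless of the action. Hence $\mathcal D_{\pi^{[j]}}=\mathcal D_{\underline\pi}$ at all heights up to $j$. At a state $x$ of height $j+1$, this gives
$$T_{\pi^{[j+1]},d}[\mathcal D_{\pi^{[j]}}](x)=\mathcal D_{\underline\pi}(x)\le\mathcal D_{\pi^{[j]}}(x).$$
At every other state the two policies agree, so the Lyapunov inequality holds with equality. By induction on $j$, each $\pi^{[j]}$ is feasible and $\mathcal D_{\pi^{[j]}}$ certifies $\pi^{[j]}\sim\pi^{[j+1]}$. This validates Step 0. Since $\sim$ is symmetric, it also validates Step 2.

The two value functions in Step 1 agree away from $x_0$, and both are at most $d_0$ at $x_0$. No transition enters $x_0$, so their maximum is a Lyapunov function for both policies. The total number of rounds is $2(H-2)+1\le2T-3$. Taking the target to be $\pi^*$ proves (a).

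**Part (b).** For $T=2$, any suboptimal strictly feasible baseline needs one round. Now let $n=T-2\ge1$. We use two copies of a chain of the familiar kind on which policy iteration advances one state at a time. For $0\le i\le n$, put
$$\mu_i=16^{\,i-n-1},\qquad s_i=2^{-i},\qquad\nu_i=\mu_is_i,$$
and let $d_0=\sum_{i=0}^n\nu_i$. Note that $\nu_{i+1}=8\nu_i$.

The states are $x_0$, a hazard $z$, and two chains $y_1,\dots,y_n$ and $y'_1,\dots,y'_n$. The dynamics are as follows.

- The hazard has $d(z)=1$ and then terminates. All other states have $d=0$.
- At $y_i$, the action *stop* leads to $z$ with probability $s_i$ and otherwise terminates. The action *go* leads to $y_{i-1}$, or terminates if $i=1$. The primed chain is identical.
- At $x_0$, there are two actions $a_B$ and $a_*$. Both send probability $\mu_i$ to each of $y_i$ and $y'_i$, for $1\le i\le n$. The remaining probability, which is at least $13/15$, goes to $y'_n$ under $a_B$ and to $y_n$ under $a_*$.

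The horizon is $n+2=T$. The baseline plays $a_B$, stops on the unprimed chain and goes on the primed chain. Its slack is $\nu_0>0$. Let $\pi^*$ be its mirror image, which plays $a_*$, goes on the unprimed chain and stops on the primed chain.

The objective charges one unit for each action outside $z$ that differs from the action of $\pi^*$. Every state other than $z$ is visited with positive probability under every policy. Thus $\pi^*$ is the unique optimum, apart from the irrelevant action at $z$.

Consider a Lyapunov sequence of $K$ rounds. Let $p_i^k=\pi_k(\text{go}\,|\,y_i)$ and $B_k=\nu_0+\sum_{i=1}^n\nu_ip_i^k$. We claim that
$$B_k\le2\nu_k\qquad\text{for }0\le k\le\min\{K,n-1\}.\tag{5}$$
This holds for $k=0$. Suppose it holds for some $k<\min\{K,n-1\}$, and let $L$ certify round $k+1$.

Since $L(z)\ge1$ and $L\ge0$, the Lyapunov inequality for $\pi_k$ gives $L(y_i)\ge(1-p_i^k)s_i$ for all $i$. For $i\ge k+2$, (5) gives $p^k_{i-1}\le1/4$, so $L(y_{i-1})\ge\frac32s_i$. The Lyapunov inequality for $\pi_{k+1}$ then gives $L(y_i)\ge(1+\frac12p_i^{k+1})s_i$. Therefore
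$$d_0\ge L(x_0)\ge\sum_{i=1}^n\mu_iL(y_i)\ge\sum_{i=1}^n\nu_i-\sum_{i=1}^{k+1}\nu_ip_i^k+\frac12\sum_{i=k+2}^n\nu_ip_i^{k+1}.$$
It follows that $\sum_{i\ge k+2}\nu_ip_i^{k+1}\le2B_k$. Hence
$$B_{k+1}\le\sum_{i=0}^{k+1}\nu_i+4\nu_k\le\Big(\frac87+\frac12\Big)\nu_{k+1}\le2\nu_{k+1},$$
which proves (5).

Let $1\le k\le\min\{K,n\}$. By (5), $p_n^{k-1}\le1/4$, so the Lyapunov function of round $k$ has $L(y_n)\ge\frac34s_n$. Its inequality for $\pi_k$ at $x_0$ yields
$$\pi_k(a_*|x_0)\cdot\frac{13}{15}\cdot\frac34s_n\le d_0\le\frac87\nu_n=\frac{s_n}{14}.$$
So every policy within $n$ rounds of $\pi_B$ plays $a_*$ with probability less than $1/2$. By the symmetry of the instance and of $\sim$, every policy within $n$ rounds of $\pi^*$ plays $a_B$ with probability less than $1/2$. No policy does both. Reaching $\pi^*$ therefore takes at least $2n+1=2T-3$ rounds. ∎

### B.2 Proof of Theorem 3(a)

We first bound $\Gamma$ in terms of occupation measures.

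**Lemma 2.** *With norms taken over state-action pairs,*
$$\Gamma(\pi,\pi')\le\min\big\{\|\rho_\pi-\rho_{\pi'}\|_1,\ 6\|\sqrt{\rho_\pi}-\sqrt{\rho_{\pi'}}\|_2\big\}.$$

*Proof.* For unit vectors $u,u'$ in any norm and $r,r'\ge0$,
$$r\|u-u'\|\le\|ru-r'u'\|+|r-r'|\le2\|ru-r'u'\|.$$
Apply this in $\ell_1$ with $u=\pi(\cdot|x)$, $r=\rho_\pi(x)$ and their primed counterparts, and sum over $x$. This gives the first bound. For the second, apply it in $\ell_2$ to the square roots of these quantities, then square and sum. ∎

Let $\rho_s=s\rho_{\pi_B}+(1-s)\rho_{\pi^*}$, and write $s=\sin^2\theta$ with $\theta\in[0,\pi/2]$. For $s'=\sin^2\theta'\le s$, we have $\|\rho_s-\rho_{s'}\|_1\le2T(s-s')$.

Each coordinate of $\sqrt{\rho_s}$ is the Euclidean norm of $(\sin\theta\sqrt{\rho_{\pi_B}},\ \cos\theta\sqrt{\rho_{\pi^*}})$. The reverse triangle inequality gives
$$\|\sqrt{\rho_s}-\sqrt{\rho_{s'}}\|_2^2\le T(\sin\theta-\sin\theta')^2+T(\cos\theta-\cos\theta')^2\le T(\theta-\theta')^2.$$

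A policy with occupation measure $\rho_s$ has slack at least $s\delta_i\ge sM_i/\kappa$ in constraint $i$. By Theorem 1 and Lemmas 1 and 2, the move from $\rho_s$ to $\rho_{s'}$ is a round whenever
$$\min\{2T(s-s'),\ 6\sqrt T(\theta-\theta')\}\le s/\kappa.\tag{6}$$

In the first phase of Algorithm 2, with $s_0=1$, we have $\cot\theta_k=k/(6\kappa\sqrt T)$. Hence
$$\frac1{6\kappa\sqrt T}=\int_{\theta_{k+1}}^{\theta_k}\frac{d\theta}{\sin^2\theta}\ge\frac{\theta_k-\theta_{k+1}}{s_k},$$
which gives (6). In the second phase, $2T(s_k-s_{k+1})=s_k/\kappa$, which again gives (6).

The optimality gap of $\pi_k$ is $s_k$ times that of $\pi_B$, so it is nonincreasing. If $\varepsilon\ge1/T$, then $k=\lceil6\kappa\sqrt{T/\varepsilon}\rceil$ lies in the first phase and has $s_k\le\varepsilon$. If $\varepsilon<1/T$, the first phase ends with $s_k\le1/T$, and a further $\lceil2\kappa T\log\frac1{\varepsilon T}\rceil$ rounds suffice. In both cases the total is at most $8\kappa\,\varphi(T,\varepsilon)$. ∎

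### B.3 Proof of Theorem 3(b) and (c)

In the following instance, the slack of a near-optimal policy is proportional to its objective cost. Any change of that cost creates a policy in the box with a noticeably different constraint value, and this limits the progress of a round.

**The instance.** Let $n=\lfloor(T-1)/2\rfloor$, so that $T/4\le n\le T/2$. Let $R$ be the least integer with $R\ge2$ and $R^2\ge4000e\,\varepsilon n$. Put
$$N^+=R^2/4000,\qquad g=3/\kappa,\qquad\omega=e^{2\pi\mathrm i/R}.$$
If $R\ge3$, minimality and $R\le\frac32(R-1)$ give $R^2<9000e\,\varepsilon n$. Since $\varepsilon\le1/7$, in all cases
$$e\,\varepsilon n\le N^+<n.\tag{7}$$
For a large enough absolute constant $C_0$, the hypothesis on $\kappa$ implies $\kappa\ge48R^3$, that is, $g\le1/(16R^3)$.

From $x_0$ the process moves to $(1,y_1)$, with $y_1$ uniform on $\mathbb Z_R$. At $(t,y)$, the action $a\in\{0,1\}$ has objective cost $a$ and leads to a recording state $(t,y,a)$. That state leads to $(t+1,y+a)$, or terminates if $t=n$. Actions at $x_0$ and at recording states have no effect and no objective cost. The horizon is $2n+1\le T$.

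Identify a policy with the array $w(t,y)=\pi(1|t,y)$, and set $y_{n+1}=y_n+a_n$. Define
$$p_w(t,y)=\mathbb P(y_t=y),\qquad N(w)=\sum_{t,y}p_w(t,y)w(t,y),\qquad F(w)=\mathbb E\,\omega^{y_{n+1}}.$$
The objective is $N$. We impose the constraints
$$|\operatorname{Re}F|\le gN/n,\qquad|\operatorname{Im}F|\le gN/n.\tag{8}$$
If $R\ge3$, we also impose, for all $t,y$,
$$\Big|p_w(t,y)-\frac1R\Big|\le\frac{gN}n,\qquad\Big|p_w(t,y)w(t,y)-\frac N{nR}\Big|\le\frac{gN}n.\tag{9}$$
If $R=2$, then $F$ is real and we omit the condition on $\operatorname{Im}F$. This leaves two one-sided constraints.

These constraints fit the model. Each one-sided inequality has the form $\mathbb E[f(y_t,a_t)+\beta\sum_ja_j]\le0$ for a single stage $t$, where $\max f-\min f\le2$ and $|\beta|\le1/n$. Charge $f-\min f$ at the recording states of stage $t$, charge $\beta a-\min\{0,\beta\}$ at every recording state, and shift the threshold accordingly. The resulting state costs are nonnegative and $M_i\le3$.

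Take the baseline $w\equiv1$. It has $N=n$, and all left sides in (8) and (9) vanish. So $\delta_i=g$ and $M_i/\delta_i\le\kappa$. The policy $w\equiv0$ is feasible and has $N=0$. Hence a feasible policy is $\varepsilon$-optimal exactly when $N\le\varepsilon n$.

**Lemma 3.** *If $w\sim w'$ and $N(w)\le N^+$, then $N(w')\le\big(1+\frac{144R}{\kappa n}\big)N(w)$.*

*Proof.* For $\tau\in[0,1]$, let $\mathcal B_\tau$ be the box of $w$ and $w+\tau(w'-w)$. All its policies are feasible, by Lemma 1. The oscillation $\max_{\mathcal B_\tau}N-\min_{\mathcal B_\tau}N$ is continuous in $\tau$ and vanishes at $\tau=0$. Fix the largest $\tau$ for which it is at most $10^{-3}$. Write $\mathcal B$ for this box and $\Omega$ for its oscillation. Every $v\in\mathcal B$ has
$$N(v)\le N^++10^{-3}\le R^2/2000.$$

*Step 1: policies in $\mathcal B$ are nearly constant.* Let $\bar w=N(w)/n$. For $v\in\mathcal B$, put $b_t=\max_y|v(t,y)-\bar w|$. We claim that
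$$\frac1{2R}\le p_v(t,y)\le\frac2R,\qquad\sum_tb_t\le\frac1{100}.\tag{10}$$

If $R=2$, then $|p_v(t,y)-\frac12|\le\mathbb P(y_t\ne y_1)\le N(v)\le1/500$, which gives the first part. It follows that $\sum_tb_t\le4N(v)+N(w)\le9/1000$.

If $R\ge3$, the first part follows from (9), since $N\le n$ and $g\le1/(2R)$. The two inequalities in (9) together give $p_v|v-N(v)/n|\le2gN(v)/n$ at every $(t,y)$. Hence
$$\sum_tb_t\le4RgN(v)+|N(v)-N(w)|\le\frac1{8000}+\frac1{1000}.$$

*Step 2: the gradient of $F$.* For $v\in\mathcal B$, let $V_t(y)=\mathbb E_v[\omega^{y_{n+1}}\mid y_t=y]$ and $G_t(y)=V_{t+1}(y+1)-V_{t+1}(y)$. Then
$$\frac{\partial F}{\partial v(t,y)}=p_v(t,y)G_t(y).$$
We have $G_n(y)=(\omega-1)\omega^y$. The identity $V_t(y)=V_{t+1}(y)+v(t,y)G_t(y)$ gives
$$G_{t-1}(y)=(1-v(t,y))\,G_t(y)+v(t,y+1)\,G_t(y+1).$$
For the constant policy $\bar w$, the solution of this recursion is
$$\bar G_t(y)=(\omega-1)\omega^y\zeta^{\,n-t},\qquad\zeta=1-\bar w+\bar w\omega.$$

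Let $\lambda=|\omega-1|\in[4/R,\,2\pi/R]$. Since $|\zeta|^2=1-\bar w(1-\bar w)\lambda^2$, we have $|\zeta|^{2n}\ge1-N(w)\lambda^2\ge0.99$. In particular, $\lambda/2\le|\bar G_t(y)|\le\lambda$.

The errors $E_t=\max_y|G_t(y)-\bar G_t(y)|$ satisfy $E_n=0$ and $E_{t-1}\le E_t+2b_t(\lambda+E_t)$. By (10),
$$E_t\le\lambda(e^{1/50}-1)\le\lambda/32.\tag{11}$$

*Step 3: the box is small.* Let $\ell(t,y)$ be the side lengths of $\mathcal B$, and put $A=\frac1R\sum_{t,y}\ell(t,y)$. Since $|\bar G_t(y)|\ge\lambda/2$, some $\Phi\in\{\operatorname{Re},\operatorname{Im}\}$ satisfies
$$\sum_{t,y}\ell(t,y)\,|\Phi\bar G_t(y)|\ge\lambda RA/4.$$
Traverse in unit time the diagonal of $\mathcal B$ along which coordinate $(t,y)$ increases if $\Phi\bar G_t(y)\ge0$ and decreases otherwise. By (10) and (11), the derivative of $\Phi F$ along this diagonal is everywhere at least
$$\frac1{2R}\cdot\frac{\lambda RA}4-\frac2R\cdot\frac\lambda{32}\cdot RA=\frac{\lambda A}{16}.$$
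Both endpoints satisfy (8). Therefore
$$\lambda A/16\le2g\,(N(w)+\Omega)/n.\tag{12}$$

*Step 4: the objective changes little.* Under $v\in\mathcal B$, the expected objective cost from stage $t+1$ onward is within $1/100$ of $(n-t)\bar w$ at every position, by (10). Hence
$$\Big|\frac{\partial N}{\partial v(t,y)}\Big|\le\frac2R\Big(1+\frac2{100}\Big)\le\frac3R,$$
and so $\Omega\le3A$. Combining this with (12) and $\lambda\ge4/R$ gives
$$\Omega\le r\,(N(w)+\Omega),\qquad\text{where }r=\frac{24gR}n\le\frac3{2R^2}\le\frac12.$$
Thus $\Omega\le2rN(w)\le3/4000<10^{-3}$. By continuity and the maximality of $\tau$, we must have $\tau=1$. So $w'\in\mathcal B$ and $N(w')\le(1+2r)N(w)$. Finally, $2r=144R/(\kappa n)$. ∎

**Counting the rounds.** Suppose $w_0\sim\dots\sim w_K$, with $N(w_0)=n$ and $N(w_K)\le\varepsilon n$. By (7), there is a last index $j$ with $N(w_j)>N^+$, and $j<K$. Apply Lemma 3 with $(w,w')=(w_k,w_{k-1})$ for $k=K,\dots,j+1$. This gives
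$$N^+<\Big(1+\frac{144R}{\kappa n}\Big)^K\varepsilon n.$$
Consequently,
$$K\ge\frac{\kappa n}{144R}\,\Lambda,\qquad\text{where }\Lambda=\log\frac{N^+}{\varepsilon n}\ge1.$$

If $R\ge3$, then $R\le157\sqrt{\varepsilon n}$. Since $n\ge T/4$, $K$ is at least an absolute constant times $\kappa\sqrt{T/\varepsilon}$. The inequality $1+\log u\le2\sqrt u$ shows that $\varphi(T,\varepsilon)\le2\sqrt{T/\varepsilon}$ for all $\varepsilon$. This proves (b) when $R\ge3$.

If $R=2$, then $\varepsilon T\le4\varepsilon n<1$ and
$$1+\log\frac1{\varepsilon T}\le1+\log1000+\Lambda\le9\Lambda.$$
So $\varphi(T,\varepsilon)\le36n\Lambda$, and (b) follows in this case too.

For (c), the condition $\varepsilon\le1/(1500T)$ gives $\varepsilon n\le1/3000$. Then $R=2$, so there are two constraints. By Lemma 3, a policy with $N=0$ is related by $\sim$ only to policies with $N=0$. No finite Lyapunov sequence from the baseline can therefore reach one. ∎

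### B.4 Proof of Proposition 1

We first check that each step is a round. Since $\Gamma(\pi_B,\pi_1)\le1/\kappa\le\delta/M$, Theorem 1 gives $\pi_B\sim\pi_1$. Suppose $\pi_k$ is feasible, and note that $q_k$ takes values in $[0,1]$.

- If step $k$ uses the objective, then $\pi_{k+1}\ge e^{-\beta/T}\pi_k$. So $D_{TV}\le\beta/T$ at each state, and $\Gamma(\pi_k,\pi_{k+1})\le\beta$. The slack of $\pi_k$ is at least $\beta M$, so Theorem 1 applies.
- If step $k$ uses the constraint, the exponential reweighting does not increase the mean of $Q^d_{\pi_k}(x,\cdot)$. So $L=\mathcal D_{\pi_k}$ certifies the step.

Let $\pi^\circ$ have occupation measure $\varepsilon\rho_{\pi_B}+(1-\varepsilon)\rho_{\pi^*}$. Its slack is at least $\varepsilon\delta\ge2\beta M$, and $\mathcal C_{\pi^\circ}(x_0)\le\mathcal C_{\pi^*}(x_0)+\varepsilon M_c$.

We use the standard regret bound for exponential weights [4, Chapter 2]. With losses in $[0,1]$, step size $\eta$ and initial probabilities at least $p$, the regret over $K$ steps against any fixed distribution is at most $\eta^{-1}\log(1/p)+\eta K/8$. Apply this at each state with $\eta=\beta/T$ and $p=1/(\kappa T|\mathcal A|)$. For $K$ equal to the bound in the proposition,
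$$\sum_{k=1}^K\sum_x\rho_{\pi^\circ}(x)\big\langle\pi_k(\cdot|x)-\pi^\circ(\cdot|x),\,q_k(x,\cdot)\big\rangle\le\frac{T^2\log(\kappa T|\mathcal A|)}\beta+\frac{\beta K}8\le\beta K.$$

By the performance difference identity [11], which follows from (1), the $k$-th term equals $(\mathcal C_{\pi_k}-\mathcal C_{\pi^\circ})(x_0)/M_c$ for an objective step. For a constraint step it equals $(\mathcal D_{\pi_k}-\mathcal D_{\pi^\circ})(x_0)/M$, which exceeds $\beta$. Some term is at most $\beta$, so it belongs to an objective step. For that $k$,
$$\mathcal C_{\pi_k}(x_0)\le\mathcal C_{\pi^\circ}(x_0)+\beta M_c\le\mathcal C_{\pi^*}(x_0)+2\varepsilon M_c.\qquad∎$$
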